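\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Err}{\operatorname{Err}}

\title{How Far Can Self-Certification Go?\\
\large Tight Bounds for Inference Caches Certified by Derivative Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LAWS architecture answers queries to a neural network from a library of
cached computations, and certifies the answers from norm bounds on the
network's derivatives. We determine what certificates of this kind can achieve.

Suppose that the $j$-th derivative of the model is bounded by $\Lambda_j$ in
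the maximum norm over positions, for $j\le s$, and that distinct token
embeddings are at distance $\Theta(r)$. For a library $S$ and a query
$x\notin S$, let $\rho$ be the least number such that some distribution on $S$
disagrees with $x$ at each position with probability at most $\rho$. We prove
that, for every $S$ and $x$, the smallest certifiable error is
\[
  \Theta_s\!\left(\min_{1\le j\le s}\frac{\Lambda_j\,r^j}{\ln^{j-1}(e/\rho)}\right).
\]
The constants do not depend on context length, vocabulary size, or embedding
and output dimension. A weighted average of cached outputs, with one Taylor
correction, attains the bound. The main tool is a dimension-free inequality
that gives H\'ajek's lemma on smooth functions on $c_0$ its sharp rate at every
order, and extends it from disjoint perturbations to arbitrarily overlapping ones.

As a consequence, at small tolerance $\delta$ a Hessian certificate requires
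$q^{k(1-\exp(-\Theta(\Lambda_2r^2/\delta)))}$ model calls, up to a factor $2q$,
to serve a template with $k$ slots over $q$ tokens. On $N$ long queries from a
worst-case workload of fixed entropy $H$, it requires $(1+o(1))HN/\log_2N$
calls, as many as exact matching.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The Problem: Certification Without Reach}

LAWS~\cite{laws} places a cache in front of a trained network $F$. The cache
records the behavior of $F$ at selected inputs, called \emph{signposts}, and
builds from them cheap approximations, called \emph{experts}. Its distinctive
feature is \emph{self-certification}: the accuracy of an expert is to follow
from a Lipschitz constant $\Lambda$ computed from the weights.

The guarantee in~\cite[Theorem~3]{laws} needs a tolerance $\delta>2\Lambda C_E$,
where $C_E$ is the diameter of the token embeddings. At that tolerance any two
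outputs of $F$ are within $\delta/2$, so one stored output already serves every
query. The paper suggests a refinement, which is to store Jacobians and bound
the Hessian~\cite[Theorem~4]{laws}. It also conjectures that its acquisition
cost, $O(2^H\log N)$ for $N$ queries of entropy $H$, is
optimal~\cite[Conjecture~6]{laws}.

We ask how far this program can go at smaller tolerances, allowing any routing
rule, any experts, and derivative bounds of any fixed order. The obstacle is
that tokens are discrete. Two distinct inputs are a whole embedding apart in
some position, so a Taylor expansion about a signpost is never evaluated at a
small displacement.

\subsection{The Answer: Signposts That Disagree in Different Places}

One signpost certifies nothing beyond Taylor's bound, up to a constant. Many
signposts can do better if they differ from the query in \emph{different
positions}. Suppose $m$ signposts differ from $x$ on disjoint sets. A Lipschitz
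function can be $1$ at $x$ and vanish near all of them. To do so smoothly,
however, it needs curvature of order $\log m$. A Hessian bound therefore
determines $F(x)$ more accurately, by a factor of order $\log m$, than any one
of the signposts does.

We show that disjointness can be replaced by its fractional relaxation, and
that no other feature of the library helps. This identifies the optimal
routing rule, up to a constant factor in the tolerance.

\subsection{Overview of Contributions}

\begin{enumerate}[leftmargin=2em]
\item \textbf{Sparse Averaging Inequality} (Theorem~\ref{thm:avg}): a random
  edit that touches each position with probability at most $\rho$ changes the
  mean of a function with $j$ bounded derivatives by $O(\ln^{1-j}(e/\rho))$.
  No independence between positions is assumed.
\item \textbf{Optimal Certified Error} (Theorem~\ref{thm:main}): matching upper
  and lower bounds for every library, every query and every list of derivative
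  bounds.
\item \textbf{Cost of a Template} (Theorem~\ref{thm:template}): with a Hessian
  certificate, every filling of a template costs a model call until the number
  of slots reaches $\exp(\Theta(\Lambda_2r^2/\delta))$. Beyond that point the
  saving is exponential in the number of slots.
\item \textbf{Cost of a Low-Entropy Workload} (Theorem~\ref{thm:entropy}): once
  the tolerance is a constant factor below Taylor's bound, the worst-case
  number of calls is asymptotic to $HN/\log_2N$.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:background} fixes the model. Section~\ref{sec:avg} proves the
averaging inequality, Section~\ref{sec:core} the error formula, and
Section~\ref{sec:dynamics} the bounds on model calls. Section~\ref{sec:related}
compares with prior work, and Section~\ref{sec:discussion} gives limitations
and open problems.

\section{Background}\label{sec:background}

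\subsection{Tokens and Certificates}

We identify tokens with their embeddings, so the vocabulary is a set
$V\subset\RR^d$ of $q\ge2$ points. Let $r$ and $R$ be the smallest and largest
Euclidean distances between distinct tokens; $R$ is the $C_E$ of~\cite{laws}.
Inputs lie in $V^n\subset X=(\RR^d)^n$, with norm $\|Z\|=\max_i|Z_i|$.
This is the norm that the proof of~\cite[Theorem~1]{laws} propagates through
the layers. (That theorem is stated in terms of the first differing position,
but later positions can differ too.) Outputs lie in any nonzero
finite-dimensional normed space $Y$. Derivatives carry the multilinear operator
norm, and \emph{smooth} means $C^\infty$.

\begin{definition}[Certificate]
Fix $s\ge2$. A \emph{certificate} is a list
$\Lambda=(\Lambda_1,\dots,\Lambda_s)\in(0,\infty]^s$ with at least one finite
entry. The class $\cF(\Lambda)$ consists of the smooth $F:X\to Y$ with
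$\|D^jF(Z)\|\le\Lambda_j$ for all $Z$ and $1\le j\le s$. We write
\[
  \varepsilon(t,\lambda)=\min_{1\le j\le s}\frac{\Lambda_j\,t^j}{\lambda^{j-1}}.
\]
\end{definition}

A Lipschitz certificate is the case $\Lambda_2=\dots=\Lambda_s=\infty$.
We use two standard facts.
\begin{enumerate}[leftmargin=3em,label=(F\arabic*)]
\item \textbf{Chain rule.}
  $\|D^j(g\circ h)\|\le\sum_\pi\|D^{|\pi|}g\|\prod_{A\in\pi}\|D^{|A|}h\|$, where
  $\pi$ ranges over the partitions of $\{1,\dots,j\}$.
\item \textbf{Log-sum-exp.} For a probability vector $w$, the $j$-th derivative
  of $u\mapsto\ln\sum_iw_ie^{u_i}$ in directions $v_1,\dots,v_j$ is the joint
  cumulant of $v_1(I),\dots,v_j(I)$, where $\Pr(I=i)\propto w_ie^{u_i}$.
  Its norm on $\ell_\infty^n$ is therefore $O_j(1)$.
\end{enumerate}

\begin{remark}[Transformers Have Certificates]
In a pre-norm GeLU transformer, stabilized LayerNorm has bounded range, and
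both it and GeLU have bounded derivatives of every positive order. Attention
is linear in the values, with weights given by the gradient of log-sum-exp.
By (F1) and (F2), every $\Lambda_j$ has a finite bound in terms of the weights
that does not depend on $n$. For $j=1$, compare~\cite{edelman}.
\end{remark}

\subsection{Sound Caches}

\begin{definition}[Sound Cache]
A \emph{cache} knows $\Lambda$ and a tolerance $\delta>0$, and answers a
sequence of queries from $V^n$. At any time it may \emph{call} the model at any
point of $X$, and it then learns the value and all derivatives of $F$ there.
It may be adaptive and randomized, with unlimited memory and time. It is
\emph{sound} if, for every $F\in\cF(\Lambda)$, its answer to every query $x$ is
within $\delta$ of $F(x)$.
\end{definition}

\begin{definition}[Certifiable Error]
For a nonempty library $S\subset V^n$ and $x\in V^n$, let
\[
  \Err(x,S)=\inf_{\widehat F}\ \sup_{F\in\cF(\Lambda)}\|\widehat F(x)-F(x)\|,
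\]
where $\widehat F(x)$ is any function of the values and derivatives of $F$ on $S$.
\end{definition}

\section{The Averaging Framework}\label{sec:avg}

\subsection{Disjoint Perturbations}

In this subsection $\RR^m$ has the maximum norm. For a multilinear form $T$ and
a set $A$ of coordinates, $\|T\|_A$ is the norm of $T$ on vectors supported in
$A$, with $\|T\|_\emptyset=0$. The first lemma is standard.

\begin{lemma}[Superadditivity]\label{lem:super}
If $A\cap A'=\emptyset$, then $\|T\|_A+\|T\|_{A'}\le\|T\|_{A\cup A'}$.
\end{lemma}

\begin{proof}
Let $T$ be $l$-linear. Choose $u_1,\dots,u_l$ supported in $A$ and
$v_1,\dots,v_l$ supported in $A'$, all of norm at most $1$, with
$T(u_1,\dots,u_l)=\|T\|_A$ and $T(v_1,\dots,v_l)=\|T\|_{A'}$. Average
$T(u_1+\sigma_1v_1,\dots,u_l+\sigma_lv_l)$ over all signs with
$\prod_a\sigma_a=1$. The mixed terms cancel, leaving $\|T\|_A+\|T\|_{A'}$.
Every argument has norm at most $1$.
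\end{proof}

The next lemma is a quantitative, higher-order form of a lemma of
H\'ajek~\cite{hajek}. Symmetrizing and walking along nested sets of coordinates
are ideas from that work and from Wells~\cite{wells}.

\begin{lemma}[Two Paths]\label{lem:paths}
Let $j\ge2$ and $K\ge1$ be integers and let $m=4^K$. Let $G:\RR^m\to\RR$ be
smooth, with $\|D^lG\|\le B$ on $[0,1]^m$ for $1\le l\le j$. Then
\[
  \Bigl|\frac1m\sum_{a=1}^mG(e_a)-G(0)\Bigr|
  \le 2B\max\bigl\{2^{-K},(2/K)^{j-1}\bigr\}.
\]
\end{lemma}

\begin{proof}
The left side is at most $B$, so assume $K\ge2$. Averaging $G$ over
permutations of the coordinates preserves the hypotheses and the left side.
We may thus take $G$ symmetric and bound $|G(e_1)-G(0)|$.

\textbf{Thinning.} Suppose $z$ is constant on $A'$, and $A\subset A'$ satisfies
$b|A|\le|A'|$ for a positive integer $b$. Permutations of $A'$ fix $z$, so they
leave $D^lG(z)$ invariant. Since $A'$ contains $b$ disjoint sets of size $|A|$,
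Lemma~\ref{lem:super} gives
\begin{equation}\label{eq:thin}
  \|D^lG(z)\|_A\le b^{-1}\|D^lG(z)\|_{A'}.
\end{equation}

\textbf{The paths.} Define $z_t=z_{t-1}+K^{-1}\mathbf 1_{A_t}$ for
$1\le t\le K$, with either of two choices:
\[
  z_0=0,\quad A_t=\{1,\dots,2^{K-t}\};
  \qquad\text{or}\qquad
  z_0=e_1,\quad A_t=\{1,\dots,2^{K-t}\}\setminus\{1\}.
\]
Both paths stay in $[0,1]^m$, and they end at the same point. On each path,
$z_t$ is constant on $A_t$ and $|A_t|\le|A_{t-1}|/2$.

\textbf{Derivatives along a path.} Fix either path. Let
$g_l(0)=\|D^lG(z_0)\|_{A_0}$. For $t\ge1$, let $g_l(t)$ be the maximum of
$\|D^lG(z)\|_{A_t}$ over the segment $[z_{t-1},z_t]$. The point $z_0$ is
constant on a superset of $A_0$ of size at least $2^K|A_0|$, so
\eqref{eq:thin} gives $g_l(0)\le2^{-K}B$. Applying \eqref{eq:thin} at $z_{t-1}$
and integrating along the segment, we get
\[
  g_l(t)\le\tfrac12\,g_l(t-1)+K^{-1}g_{l+1}(t)\qquad(1\le l<j).
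\]
Put $M_l=\max_tg_l(t)$. Induction on $t$ gives
$M_l\le\max\{2^{-K}B,(2/K)M_{l+1}\}$. Since $M_j\le B$ and $2/K\le1$,
\[
  M_1\le B\max\{2^{-K},(2/K)^{j-1}\}.
\]
Along each path $G$ changes by at most $\sum_{t=1}^Kg_1(t)/K\le M_1$.
The paths meet, which proves the lemma.
\end{proof}

\subsection{Overlapping Perturbations}

Lemma~\ref{lem:paths} applies directly to edits with disjoint supports. Sparse
edits can be far from disjoint. For example, index the positions by the
$t$-subsets of $\{1,\dots,M\}$, and let edit $a$ change the positions that
contain $a$. A random edit touches each position with probability $t/M$, yet
any $t$ edits share a position. The next theorem has no dependence on $t$.

\begin{theorem}[Sparse Averaging Inequality]\label{thm:avg}
Let $j\ge2$. Let $f:X\to Y$ be smooth, with $R^l\|D^lf(Z)\|\le B$ for
$1\le l\le j$ and all $Z$ within distance $3R$ of $V^n$. Let $x\in V^n$ and
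$0<\rho\le1$. If $y$ is a random element of $V^n$ with
$\Pr(y_i\ne x_i)\le\rho$ for every $i$, then
\[
  \|\EE f(y)-f(x)\|\le\frac{\gamma_j\,B}{\ln^{j-1}(e/\rho)},
\]
where $\gamma_j$ depends only on $j$.
\end{theorem}

\begin{proof}
Composing with a norming functional, we may take $f$ real-valued. Let
$\omega(\rho)$ be the supremum of $|\EE f(y)-f(x)|$ over \emph{all} base points
$x\in V^n$ and all $y$ satisfying the hypothesis for that $x$. The function
$\omega$ is nondecreasing. Any two values of $f$ on $V^n$ differ by at most
$B$, so $\omega(\rho)\le B\min\{1,n\rho\}$.

We claim that, for a constant $a_j\ge1$ and every integer $K\ge1$,
\begin{equation}\label{eq:rec}
  \omega(2^{-6K})\le a_jB\,K^{1-j}+\omega(2^{-12K}).
\end{equation}
Fix $x$ and $y$ for $\rho=2^{-6K}$. Draw $m=4^K$ independent copies
$y^1,\dots,y^m$ of $y$. Call a position \emph{crowded} if at least four copies
differ from $x$ there. Let $\tilde y^a\in V^n$ be $y^a$ with every crowded
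position reset to its value in $x$.

\textbf{The trimmed edits have bounded overlap.} At each position, at most
three of the vectors $\tilde y^a-x$ are nonzero. Hence
$z\mapsto\sum_az_a(\tilde y^a-x)$ has norm at most $3R$ from $\ell_\infty^m$ to
$X$, and
\[
  G(z)=f\Bigl(x+\sum_az_a(\tilde y^a-x)\Bigr)
\]
satisfies Lemma~\ref{lem:paths} with bound $3^jB$, for every outcome of the
sample. We have $G(0)=f(x)$ and $G(e_a)=f(\tilde y^a)$, and the $\tilde y^a$
are identically distributed. Since $2^{-K}=O_j(K^{1-j})$, taking expectations gives
\[
  |\EE f(\tilde y^1)-f(x)|\le a_jB\,K^{1-j}.
\]

\textbf{Trimming is a much sparser edit.} Condition on $y^1$. If
$\tilde y^1_i\ne y^1_i$, then at least three of the other copies differ from
$x$ at $i$. Those copies are independent of $y^1$ and of each other, so
\[
  \Pr(\tilde y^1_i\ne y^1_i\mid y^1)\le(m\rho)^3=2^{-12K}.
\]
Apply the definition of $\omega$ with base point $y^1$, and then average over
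$y^1$. This gives $|\EE f(\tilde y^1)-\EE f(y^1)|\le\omega(2^{-12K})$, and
\eqref{eq:rec} follows.

\textbf{Summing.} Iterate \eqref{eq:rec} with $K,2K,4K,\dots$. The remainder
tends to zero because $\omega(\rho)\le Bn\rho$. As $j\ge2$,
\[
  \omega(2^{-6K})\le a_jB\sum_{t\ge0}(2^tK)^{1-j}\le2a_jB\,K^{1-j}.
\]
For $\rho\le2^{-6}$, take $K=\lfloor\frac16\log_2(1/\rho)\rfloor$, so that
$\rho\le2^{-6K}$ and $\ln(e/\rho)\le10K$. For $\rho>2^{-6}$, use
$\omega(\rho)\le B$ and $\ln(e/\rho)\le10$. In both cases
$\gamma_j=2a_j10^{j-1}$ suffices.
\end{proof}

\section{Core Theorems}\label{sec:core}

\subsection{The Disagreement Level}

\begin{definition}[Disagreement Level]
For a nonempty $S\subset V^n$ and $x\in V^n\setminus S$, let
\begin{equation}\label{eq:rho}
  \rho(x,S)=\min_{\mu}\max_{i}\ \mu\{y:y_i\ne x_i\}
  =\max_{w}\min_{y\in S}\sum_{i:\,y_i\ne x_i}w_i .
\end{equation}
Here $\mu$ ranges over distributions on $S$, and $w$ over distributions on positions.
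\end{definition}

The two expressions agree by the minimax theorem, and a linear program
computes them. The optimal $\mu$ will give an expert. The optimal $w$ will give
a pair of models that the library cannot distinguish. Taking $w$ uniform, or
considering the heaviest atom of $\mu$, shows that
\begin{equation}\label{eq:floor}
  \rho(x,S)\ge1/\min\{n,|S|\}.
\end{equation}

\subsection{Indistinguishable Models}

For $x\in V^n$, a distribution $w$ on positions and $0<\theta\le1$, put
\[
  U(x,w,\theta)=\Bigl\{Z\in X:\sum_{i:\,|Z_i-x_i|\ge r/2}w_i<\theta\Bigr\}.
\]
The construction below is a weighted form of the usual log-sum-exp smoothing.

\begin{lemma}[Hidden Perturbation]\label{lem:bump}
There is $c_s\in(0,1]$, depending only on $s$, with the following property. For
every $F\in\cF(\Lambda/2)$ and all $x,w,\theta$, there are
$F^+,F^-\in\cF(\Lambda)$ that equal $F$ near every point outside
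$U(x,w,\theta)$ and satisfy
\[
  \|F^+(x)-F^-(x)\|=2c_s\,\varepsilon\bigl(r,\ln(e/\theta)\bigr).
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\RR\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1/2,\infty)$. Let $\lambda=\ln(e/\theta)\ge1$, and define
\[
  \Phi(Z)_i=1-\chi\Bigl(\frac{2|Z_i-x_i|^2}{r^2}\Bigr),\qquad
  \Psi(u)=\frac1{2\lambda}\ln\sum_iw_ie^{2\lambda u_i},\qquad
  b=\chi\circ\Psi\circ\Phi .
\]

\textbf{Values.} Since $\Phi(x)=0$, we have $b(x)=1$. If
$Z\notin U(x,w,\theta)$, then $\Phi(Z)_i=1$ on positions of total weight at
least $\theta$. So $\Psi(\Phi(Z))\ge1-\ln(1/\theta)/(2\lambda)>1/2$, and $b$
vanishes near $Z$.

\textbf{Derivatives.} The derivatives of $\Phi_i$ vanish unless
$|Z_i-x_i|\le r/2$. There the inner quadratic has first derivative at most
$2/r$ and second derivative $4/r^2$. By (F1), $\|D^j\Phi\|=O_j(r^{-j})$ as a map
into $\ell_\infty^n$. By (F2), $\|D^j\Psi\|=O_j(\lambda^{j-1})$. In (F1) for
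$\chi\circ\Psi$, a partition with $l$ blocks contributes $O_j(\lambda^{j-l})$,
so $\|D^j(\chi\circ\Psi)\|=O_j(\lambda^{j-1})$. A last application of (F1) gives
\[
  \|D^jb\|\le\beta_j\,\lambda^{j-1}r^{-j},
\]
with $\beta_j\ge1$ depending only on $j$.

Let $c_s=1/(2\max_{j\le s}\beta_j)$, let $v\in Y$ be a unit vector, and set
$F^\pm=F\pm c_s\varepsilon(r,\lambda)\,b\,v$. The added term has $j$-th
derivative at most $\Lambda_j/2$ for each $j\le s$.
\end{proof}

\subsection{The Optimal Certified Error}

\begin{definition}[Mixture Expert]
Given $x\notin S$, let $\mu$ be optimal in \eqref{eq:rho}, let
$\lambda=\ln(e/\rho(x,S))$, and let $j$ attain the minimum in
$\varepsilon(R,\lambda)$. Let $P$ be the Taylor polynomial of $F$ of degree
$j-1$ at any one signpost $y^0\in S$. The \emph{mixture expert} returns
\[
  \widehat F(x)=P(x)+\sum_{y\in S}\mu(y)\bigl(F(y)-P(y)\bigr).
\]
\end{definition}

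For $j=2$ this is $\EE_\mu F(y)+DF(y^0)(x-\EE_\mu y)$, so one stored Jacobian
serves the whole library.

\begin{theorem}[Optimal Certified Error]\label{thm:main}
There is $C_s\ge1$, depending only on $s$, such that for every nonempty
$S\subset V^n$ and every $x\in V^n\setminus S$, with $\rho=\rho(x,S)$,
\[
  c_s\min_{1\le j\le s}\frac{\Lambda_j\,r^j}{\ln^{j-1}(e/\rho)}
  \;\le\;\Err(x,S)\;\le\;
  C_s\min_{1\le j\le s}\frac{\Lambda_j\,R^j}{\ln^{j-1}(e/\rho)} .
\]
The mixture expert achieves the upper bound.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Let $w$ be optimal in \eqref{eq:rho}. No signpost lies in
$U(x,w,\rho)$. Apply Lemma~\ref{lem:bump} with $\theta=\rho$ to any
$F\in\cF(\Lambda/2)$. The models $F^\pm$ have the same values and derivatives
on $S$, so they receive the same answer. On one of them the error is at least
$c_s\varepsilon(r,\ln(e/\rho))$.

\textbf{Upper bound.} Put $f=F-P$. The error of the mixture expert is
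$\EE_\mu f(y)-f(x)$. If $j=1$, its norm is at most $\Lambda_1R$. If $j\ge2$,
then $D^lf(y^0)=0$ for $l<j$, and $D^jf=D^jF$. A point $Z$ within $3R$ of $V^n$
is within $4R$ of $y^0$, so Taylor's theorem gives
$\|D^lf(Z)\|\le\Lambda_j(4R)^{j-l}$ for $1\le l\le j$. Apply
Theorem~\ref{thm:avg} with $B=4^{j-1}\Lambda_jR^j$, and take
$C_s=\max_{2\le j\le s}4^{j-1}\gamma_j$.
\end{proof}

\begin{remark}[On Tightness]
The bounds match when $R/r$ is bounded. For any vocabulary, each is the best
possible in terms of $\rho$, up to a constant. To see this, apply the theorem
to the sub-vocabulary consisting of a closest pair, or of a farthest pair.
The lower bound also shows that the rate in Theorem~\ref{thm:avg} is sharp.
\end{remark}

\begin{remark}[Shared Prefixes]
A library with one signpost has $\rho=1$, however long a prefix the signpost
shares with $x$. So does a library of any size in which, at some position, no
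signpost has the token of $x$. In both cases Taylor's bound is optimal up to
constants.
\end{remark}

\subsection{The Routing Threshold}

Define
\[
  \kappa(t)=\min_{2\le j\le s}\bigl(\Lambda_jt^j/\delta\bigr)^{1/(j-1)}.
\]
For $s=2$ this is $\Lambda_2t^2/\delta$. In general
$\kappa(r)\le\kappa(R)\le(R/r)^2\kappa(r)$. Since $c_s\le1\le C_s$, substitution
into the definition of $\varepsilon$ gives
\begin{align}
  \lambda\ge C_s\kappa(R)&\ \Longrightarrow\ C_s\,\varepsilon(R,\lambda)\le\delta,
  \label{eq:yes}\\
  \lambda<c_s\kappa(r)\ \text{ and }\ c_s\Lambda_1r>\delta
  &\ \Longrightarrow\ c_s\,\varepsilon(r,\lambda)>\delta.\label{eq:no}
\end{align}

\begin{corollary}[Disagreement Routing]\label{cor:route}
Let $x\notin S$ and $\rho=\rho(x,S)$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $\ln(e/\rho)\ge C_s\kappa(R)$, the mixture expert has error at most $\delta$.
\item Suppose $c_s\Lambda_1r>\delta$. If $\ln(e/\rho)<c_s\kappa(r)$, then
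  $\Err(x,S)>\delta$. In particular, no unseen query can be certified unless
  both $n$ and $|S|$ are at least $e^{c_s\kappa(r)-1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with \eqref{eq:yes}, \eqref{eq:no} and \eqref{eq:floor}.
\end{proof}

The \emph{disagreement cache} returns the stored value if $x\in S$, and uses
the mixture expert if (a) applies. Otherwise it calls the model at $x$ and adds
$x$ to $S$. This cache is sound.

\section{Library Dynamics}\label{sec:dynamics}

The lower bounds in this section allow a cache to choose its calls freely,
including at points of $X$ that are not token sequences. They hold on
\emph{every} model that satisfies the certificate with a factor $2$ to spare.

\begin{lemma}[One Call per Codeword]\label{lem:code}
Let $J$ be a set of $k\ge1$ positions, and let $0<\theta\le1$ satisfy
$c_s\varepsilon(r,\ln(e/\theta))>\delta$. Suppose any two words of
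$\mathcal C\subset V^n$ differ in at least $2\theta k$ positions of $J$. On any
$F\in\cF(\Lambda/2)$, a sound cache makes at least as many calls as there are
distinct words of $\mathcal C$ among its queries.
\end{lemma}

\begin{proof}
Let $w$ be uniform on $J$, and write $U_x=U(x,w,\theta)$. If $x_i\ne x_i'$, then
every point of $\RR^d$ is at distance at least $r/2$ from one of these two
tokens. So if $Z\in U_x\cap U_{x'}$, then $x$ and $x'$ differ in fewer than
$2\theta k$ positions of $J$. The sets $U_x$, for $x\in\mathcal C$, are
therefore disjoint.

Fix the cache's random choices. Suppose $x\in\mathcal C$ is queried and no call
falls in $U_x$. Then the run is identical on $F$ and on the models $F^\pm$ of
Lemma~\ref{lem:bump}. But $\|F^+(x)-F^-(x)\|>2\delta$, contradicting soundness.
\end{proof}

\begin{remark}[Allowing Failures]
Suppose each answer may fail with probability $\eta<1/2$. The same argument
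shows that $U_x$ is avoided with probability at most $2\eta$. The lower bounds
below then hold in expectation, multiplied by $1-2\eta$.
\end{remark}

\subsection{Templates}

A \emph{template with $k$ slots} is a set $T\subset V^n$ obtained by fixing all
but $k\ge1$ positions. Such families are the intended domain of the
parametrized experts of~\cite{laws}. Let $M(T)$ be the least $M$ such that some
sound cache makes at most $M$ calls, for every $F\in\cF(\Lambda)$ and every
sequence of queries from $T$. Exact matching gives $M(T)\le q^k$.

\begin{theorem}[Cost of a Template]\label{thm:template}
Assume $c_s\Lambda_1r>\delta$ and $c_s\kappa(r)\ge12$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item If $k\le e^{c_s\kappa(r)/2}$, then $M(T)=q^k$. For a Lipschitz
  certificate this covers every $k$.
\item If $\kappa(r)<\infty$, then for every $k$,
\[
  q^{\,k\left(1-e^{-c_s\kappa(r)/8}\right)}\;\le\;M(T)\;\le\;
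  2q\cdot q^{\,k\left(1-e^{-2C_s\kappa(R)}\right)} .
\]
The disagreement cache achieves the upper bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $J$ be the set of slots.

\textbf{Part (a).} Take $\theta=1/(2k)$. Then
$\ln(e/\theta)\le2+\ln k<c_s\kappa(r)$. By \eqref{eq:no},
Lemma~\ref{lem:code} applies with $\mathcal C=T$.

\textbf{Part (b), lower bound.} Take $\theta=e^{-c_s\kappa(r)/2}\le1/4$. Again
$\ln(e/\theta)<c_s\kappa(r)$. Let $h$ be the binary entropy function, which
satisfies $h(u)\le2\sqrt u$. A Hamming ball of radius $2\theta k$ in $T$ has at
most
\[
  2^{kh(2\theta)}q^{2\theta k}\le q^{4k\sqrt\theta}
\]
points. Greedy selection gives a code $\mathcal C\subset T$ of distance at
least $2\theta k$ and size at least $q^{k(1-4\sqrt\theta)}$. Since
$c_s\kappa(r)\ge12>8\ln4$, we have $4\sqrt\theta\le e^{-c_s\kappa(r)/8}$.
Query all of $\mathcal C$ and apply Lemma~\ref{lem:code}.

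\textbf{Part (b), upper bound.} We use an online version of a counting argument
of Alon and Holzman~\cite{alon}. Let $m=\lceil e^{C_s\kappa(R)}\rceil$. Since
$2m\le e^{2C_s\kappa(R)}$, it suffices to bound the number of calls by
$2q^{k-\lfloor k/(2m)\rfloor}$. This is immediate if $k<2m$. Otherwise,
partition $J$ into $2m$ blocks, each of size at least $\lfloor k/(2m)\rfloor$.

For a query $x\notin S$, call a block $A$ \emph{matched} if some signpost
agrees with $x$ outside $A$. If $m$ blocks are matched, choose one such
signpost for each. They differ from $x$ on disjoint sets, so $\rho(x,S)\le1/m$
and the cache makes no call.

Each call therefore has more than $m$ unmatched blocks. It adds more than $m$
new elements to the set of pairs
\[
  \{(A,\,y|_{J\setminus A}): A\text{ a block},\ y\in S\}.
\]
This set has at most $2m\,q^{k-\lfloor k/(2m)\rfloor}$ elements, which gives
the bound.
\end{proof}

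\subsection{Low-Entropy Workloads}

If $\Lambda_jR^j\le j!\,\delta$ for some $j$, one Taylor polynomial answers all
queries. A constant factor beyond that range, the worst-case cost is already
that of exact matching. The next theorem needs no assumption on $R/r$.

\begin{theorem}[Cost of a Low-Entropy Workload]\label{thm:entropy}
Assume $c_s\Lambda_jR^j\ge4^j\delta$ for all $j\le s$. Let $N\ge64$,
$L=\log_2N$, $n\ge6L$ and $1\le H\le L$. Consider $N$ independent queries from
one distribution on $V^n$.
\begin{enumerate}[leftmargin=2em,label=(\alph*)]
\item For some distribution of entropy at most $H$ bits, every sound cache, on
  every $F\in\cF(\Lambda/2)$, makes in expectation at least
  \[
    N(1-e^{-\alpha})\ge\frac{HN}{4L}\quad\text{calls, where}\quad
    \alpha=\frac{H}{L+\log_2L+3}.
  \]
\item For every distribution of entropy at most $H$ bits, exact matching makes
  in expectation at most $N/L^2+HN/(L-2\log_2L)$ calls.
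\end{enumerate}
As $N\to\infty$ with $H=o(\log N)$, both bounds are $(1+o(1))HN/\log_2N$.
\end{theorem}

\begin{proof}
\textbf{Part (a).} Restrict the vocabulary to two tokens at distance $R$, so
that $r=R$. A sound cache remains sound. As $\ln(8e)<4$, Lemma~\ref{lem:code}
applies with $k=n$ and $\theta=1/8$. Greedy selection gives a binary code of
distance at least $n/4$ and size at least
$2^{n(1-h(1/4))}\ge N^{1.1}\ge N+1$.

Give one codeword probability $1-\alpha$, and give $N$ others probability
$\alpha/N$ each. Since $L\ge6$, we have $H/(2L)\le\alpha<1$. The entropy is
\[
  h(\alpha)+\alpha L\le\alpha\bigl(L+\log_2(e/\alpha)\bigr)
  \le\alpha(L+\log_2L+3)=H .
\]
Each of the $N$ light codewords is queried with probability at least
$1-e^{-\alpha}\ge\alpha/2$. Apply Lemma~\ref{lem:code}.

\textbf{Part (b).} This is a standard occupancy estimate. At most $N/L^2$
inputs have probability at least $L^2/N$, and each costs at most one call.
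By Markov's inequality for the surprisal, the remaining inputs have total
probability at most $H/\log_2(N/L^2)$.
\end{proof}

\begin{remark}[The Acquisition Conjecture]
Conjecture~6 of~\cite{laws} proposes $2^H\log N$ as the optimal order of
acquisition cost, counted in expert creations. When every model call is
counted, Theorem~\ref{thm:entropy} shows that for fixed $H$ the optimal order is
$N/\log N$, exponentially larger. The hard distribution depends on $N$, as it
must when $V^n$ is finite. Our bound concerns a different quantity
from~\cite[Theorem~7]{laws}, which counts only experts and assumes
$N\le N_{\min}2^H$.
\end{remark}

\section{Comparison to Prior Work}\label{sec:related}

\subsection{Disagreement Routing vs.\ LAWS}

For a Hessian certificate and $R=O(r)$, the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Property & LAWS~\cite{laws} & This paper\\
\midrule
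Routing statistic & Probability of common prefix & $\rho(x,S)$\\
Expert & One signpost & Mixture of signposts\\
Second-order error & $O(\Lambda_2r^2)$ & $\Theta(\Lambda_2r^2/\ln(e/\rho))$\\
Optimality & Conjectured, for library growth & Proved, for error and calls\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Sparse Averaging vs.\ Smooth Analysis on $c_0$}

This is the closest earlier work. Wells~\cite{wells} showed that no nonzero
function on $c_0$ with uniformly continuous derivative has bounded support.
H\'ajek's lemma~\cite{hajek}, in the form given in~\cite[Lemma~3]{pernecka},
concerns an $L$-Lipschitz function $f$ on the ball of $\ell_\infty^n$ whose
derivative has a given modulus of continuity. It states that
$|f(e_a)-f(0)|<\epsilon$ for some $a$, once $n$ is large in terms of $L$,
$\epsilon$ and the modulus. Choi, H\'ajek and Lee~\cite{choi} proved
qualitative weak-continuity results on $\mathcal L_\infty$ spaces.

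The power $\ln^{j-1}n$ appears in Bentkus's study of smooth approximations to
the norm, and of bump functions, on $\ell_\infty^n$~\cite{bentkus}.
Samakhoana and Grimmer~\cite{samakhoana} show that log-sum-exp is nearly
optimal among convex smoothings of the maximum. Those works constrain the
function everywhere, or everywhere outside a ball.

Theorem~\ref{thm:main} constrains it only on an arbitrary finite set of token
sequences, assumes no convexity, and replaces the dimension by $1/\rho$.
To our knowledge, Theorems~\ref{thm:avg} and~\ref{thm:main} are new already for
second derivatives. The recursion \eqref{eq:rec} is what removes the dependence
on overlap and dimension.

\subsection{Disagreement vs.\ Block Sensitivity}

The number $1/\rho$ is the fractional packing number of the sets
$\{i:y_i\ne x_i\}$. The same linear program underlies randomized certificate
complexity and fractional block sensitivity~\cite{aaronson,tal}. Lovett and
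Zhang~\cite{lovett} bound it for bounded polynomials of low degree. Knop,
Lovett, McGuire and Yuan~\cite{knop} pass from disjoint to fractional packings
by sampling and by changing the base point, two devices that the proof of
Theorem~\ref{thm:avg} also uses. Recovering a value from its neighbors appears
for low-sensitivity Boolean functions in~\cite{gopalan}. These results do not
concern derivative bounds.

\subsection{Other Lower Bounds for Certification}

Hiding a bump from all evaluations is the standard method of
information-based complexity; see~\cite{hinrichs} for smooth integration
and~\cite{bachoc} for certified Lipschitz optimization. Back de Luca and
Fountoulakis~\cite{backdeluca} prove that certification from examples is hard
for slightly overparametrized circuits and transformers. Their classes are
defined by model size, and ours by derivative norms.

\section{Discussion}\label{sec:discussion}

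\subsection{Limitations}

Our lower bounds cover caches that use the weights only through $\Lambda$ and
through model calls. The alternatives $F^\pm$ add one log-sum-exp unit to $F$,
and they need not have the architecture of $F$. A verifier that inspects the
weights in other ways, for example to bound the influence of each position
separately, may do better.

The upper bounds count model calls and do not count routing time. They improve
on exact matching only when the context length is exponential in $\kappa$.
Certificates obtained by multiplying layer norms make $\kappa$ very large, so
for those certificates the practical conclusion is the negative one.

\subsection{Open Problems}

Two questions remain. The first is the leading constant in
Theorem~\ref{thm:main} as $\rho\to0$, even for two tokens and $s=2$. The second
is a formula for $\Err(x,S)$ up to constants when embedding distances span many
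scales. Such a formula must use more information than $\rho$.

\section{Conclusion}

For comparably spaced embeddings, the disagreement level determines what a
derivative certificate can guarantee at a query. Each derivative beyond the
first gains one factor of $\ln(e/\rho)$ over Taylor's bound, and a mixture of
cached outputs realizes that gain. No routing rule or class of experts improves
on it by more than a constant factor.

\end{document}
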